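# Model checks on a region of interest in inverse regression models with convolution-type operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric model for a blurred signal is often meant to hold only on a region of interest. We study tests of such a model on a ball of radius $R$ in $\mathbb R^d$ when the signal outside the ball is unknown, apart from a bound on its $L_2$-norm. The errors are Gaussian, and there are $N$ observations per unit volume in a window that grows sufficiently fast. The Fourier transform of the kernel has modulus comparable to $e^{-\Omega(|\omega|)}$, with $\Omega$ increasing, and satisfies mild regularity conditions.

Departures of a fixed shape are detectable at the parametric rate $N^{-1/2}$ if and only if $\int_1^\infty\Omega(t)t^{-2}dt<\infty$. If $\Omega(t)\sim bt$ with $b>0$, the smallest detectable amplitude is $N^{-\kappa/2+o(1)}$, where $\kappa<1$ is an explicit harmonic measure. For a Gaussian kernel of width $\tau$, and departures that are continuous and nonzero at the centre, it is $\exp\{-(R/\tau)\sqrt{\log N}\}$ times a power of $\log N$, and we find the exact minimax constant. One bandwidth-free test, valid for every sample size, attains the parametric rate in the first case and the optimal exponents in the others. Under a nondegeneracy condition at the centre, it does so for composite hypotheses as well.

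*Keywords:* Inverse problems, Goodness-of-fit tests, Region of interest, Minimax detection, Harmonic measure.

## 1 Introduction

Suppose that a blurred and noisy version of a function $f\in L_2(\mathbb R^d)$ is recorded on a grid,

$$Y_j=K f(x_j)+\varepsilon_j,\qquad x_j=\frac{j}{na_n},\qquad j\in\{-n,\dots,n\}^d. \tag{1}$$

Here $Kf=\psi*f$ with a known real kernel $\psi\in L_1(\mathbb R^d)$, the errors are independent $\mathcal N(0,\sigma^2)$ variables, $a_n\to0$ and $na_n\to\infty$. We write $N=(na_n)^d$ for the number of observations per unit volume. For $d=1$ this is the design of Bissantz, Dette and Proksch (2012), who test whether $f$ belongs to a parametric family on the whole line.

One of their motivating examples is the work of Lauer et al. (2005), where a parametric brightness profile is fitted to the centre of a galaxy. Such a model makes no claim about the rest of the sky, yet the instrument mixes light from the rest of the sky into the observations. We therefore fix $B=\{|x|<R\}$ and $M>0$, write

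$$f=f_1+u,\qquad f_1\in L_2(B),\qquad u\in L_2(B^c),\qquad \|u\|\le M, \tag{2}$$

and treat the background $u$ as a nuisance parameter. The hypothesis is

$$H_0:\ f_1\in\{f_\vartheta\mid\vartheta\in\Theta\}. \tag{3}$$

We ask how small the amplitude $\rho$ of a departure $f_1=f_{\vartheta_0}+\rho v$ can be if it is still to be detected.

Tests of global hypotheses are well understood. See Härdle and Mammen (1993) and Dette (1999) for direct regression, and Holzmann et al. (2007), Butucea (2007) and Ingster et al. (2012) for inverse problems. Bissantz et al. (2012) argue that a model should be checked in terms of $f$ rather than $Kf$. However, Laurent et al. (2011) and Marteau and Mathé (2014) show that in many settings a minimax test for $Kf$ is also minimax for $f$. Moreover, a fixed departure from a simple global hypothesis is detectable at the rate $N^{-1/2}$, however fast the Fourier transform of $\psi$ decays.

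Local hypotheses do not reduce to direct ones in this way, as Proksch et al. (2018) point out. Their scanning tests, and those of Schmidt-Hieber et al. (2013), use local probe functions in the range of the adjoint operator, and their deconvolution results concern polynomially decaying Fourier transforms. For a Gaussian or Cauchy kernel that range contains no nonzero compactly supported function. Kretschmann et al. (2023) test a single linear functional without the range condition, by adding a bound for the bias to the critical value. We use the same calibration idea. In their work, and in the general theories of Donoho (1994) and Goldenshluger et al. (2015), the best procedure is described by an optimisation problem. We are not aware of earlier detection boundaries for problem (2)–(3) with analytic kernels. A related local recovery problem for Gaussian mixtures is studied in the preprint arXiv:2612.13478.

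Let the Fourier transform of $\psi$ have modulus comparable to $e^{-\Omega(|\omega|)}$. Under the assumptions of Section 2, we show that the parametric rate survives the unknown background exactly when

$$\int_1^\infty\frac{\Omega(t)}{t^2}\,dt<\infty. \tag{4}$$

For a continuous departure with $v(0)=1$ the detection boundaries are as follows, where $S_d$ is the area of the unit sphere in $\mathbb R^d$ and $S_1=2$.

| Kernel | Detection boundary |
|---|---|
| (4) holds, e.g. Laplace | $N^{-1/2}$ |
| $\Omega(t)\sim bt$, e.g. Cauchy | $N^{-\kappa/2+o(1)}$, with $\kappa=\frac2\pi\arccos\frac1{\cosh(\pi R/2b)}$ |
| Gaussian of width $\tau$ | $2M\sqrt{\pi S_d}\,(\lambda_n/\pi)^{d/2}e^{-R\lambda_n}$, with $\lambda_n=\sqrt{\log N}/\tau$ |

So for analytic kernels the size of the region enters the rate itself. Under Gaussian blur no test that keeps its level has power at any polynomial rate, even if the shape of the departure is known and the true background is zero.

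The analytic tools have classical origins. Condition (4) is that of Paley, Wiener and Ingham (see Ingham (1934) and Koosis (1988)). Windows of the form $\cosh(t\sqrt{R^2-x^2})$ and high-pass extensions are familiar from signal processing (see Kaiser (1966) and Logan (1965)). The extremal problem behind the Gaussian constant is close to the prolate eigenvalue asymptotics of Fuchs (1964) and Slepian (1964), and we solve it with an outer function in the manner of Szegő (1975). Power laws of the kind in the second row are known in analytic continuation (see Trefethen (2020) and Grabovsky and Hovsepyan (2020)). Bias-dominated rates in deconvolution were found under global smoothness assumptions by Butucea and Tsybakov (2008).

Section 2 contains the assumptions and the test statistic. Simple hypotheses are treated in Section 3 and composite hypotheses in Section 4. Section 5 gives numerical values and three extensions. The theorems are proved in Section 6.

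## 2 Prerequisites. Test statistic, notation and assumptions

Let $\mathcal F\phi(\omega)=\int\phi(x)e^{-i\omega\cdot x}dx$. The norm and inner product of $L_2(\mathbb R^d)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_{B^c}$ is the norm over $B^c$. Elements of $L_2(B)$ and $L_2(B^c)$ are real and are extended by zero. The letter $C$ denotes constants that do not depend on $n$. We take $M$ and $\sigma>0$ as known.

**Assumption A:** There are a number $\beta>d/2$ and a continuous, strictly increasing function $\Omega$ with $\Omega(0)=0$ such that

$$C^{-1}e^{-\Omega(|\omega|)}\le|\mathcal F\psi(\omega)|\le Ce^{-\Omega(|\omega|)},\qquad |\mathcal F\psi(\omega)|\le C(1+|\omega|)^{-\beta}.$$

**Assumption B:** For some integer $k\ge1$ and some $p\ge0$, the weak derivatives of $1/\mathcal F\psi$ of order at most $k$ are bounded by $C(1+|\omega|)^pe^{\Omega(|\omega|)}$, and $a_n^k=O(N^{-1/2})$.

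**Assumption C:** The limit $b=\lim_{t\to\infty}\Omega(t)/t\in[0,\infty]$ exists. If $b=\infty$, then $\Omega(t)/t$ is eventually nondecreasing.

For the Gaussian kernel, and for the Laplace kernel on the line, every $k$ is admissible. Assumption **B** then only requires that the window grows at least like some power of $N$. For the Cauchy kernel, $\mathcal F\psi(\omega)=e^{-b|\omega|}$, one can take $k=1$. We define the frequency $\lambda_n$ by

$$\Omega(\lambda_n)=\tfrac12\log N.$$

A *probe* is a nonzero real Schwartz function $\phi$ for which

$$\|\phi\|_\psi=\sum_{|\gamma|\le k}\big\|(1+|\omega|)^{p+d}e^{\Omega(|\omega|)}\partial^\gamma\mathcal F\phi\big\|<\infty. \tag{5}$$

Fix an even function $\chi_0\in C_c^\infty((-\pi,\pi)^d)$ with values in $[0,1]$ that equals one on the unit ball. We estimate $\langle f,\phi\rangle$ by

$$L_n(\phi)=\frac1N\sum_jw(x_j)Y_j,\qquad \mathcal Fw(\omega)=\chi_0\Big(\frac{\omega}{na_n}\Big)\frac{\mathcal F\phi(\omega)}{\overline{\mathcal F\psi(\omega)}}. \tag{6}$$

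Its mean is $\langle f,\phi^{(n)}\rangle$, where $\phi^{(n)}=N^{-1}\sum_jw(x_j)\psi(x_j-\cdot)$ is known. Put

$$s_n(\phi)=M\|\phi^{(n)}\|_{B^c}+\sqrt{\operatorname{Var}L_n(\phi)}+N^{-1/2}\|\phi\|_\psi .$$

The probes are built from the functions

$$G_c(r)=\frac{2c}\pi\arccos\frac{\cosh(\pi r/2c)}{\cosh(\pi R/2c)}\quad(0<c<\infty),\qquad G_\infty(r)=\sqrt{R^2-r^2}. \tag{7}$$

They are positive and decreasing on $[0,R)$ and purely imaginary for $r>R$. Fix a real function $\chi$ that is positive on $\bar B$ and has $\mathcal F\chi\in C_c^\infty(\{|\omega|<1\})$. Define

$$\phi_{c,t,\gamma}(x)=x^\gamma\chi(x)\cosh\big(tG_c(|x|)\big),\qquad c\in\mathbb Q_{>0}\cup\{\infty\},\ t\in\mathbb N,\ \gamma\in\mathbb N_0^d. \tag{8}$$

The last factor grows exponentially in $t$ inside $B$ and is a cosine outside.

The dictionary $\mathcal D$ consists of those functions (8) which are probes. If (4) holds, we add the countable family of Lemma 6.3. Choose weights $\nu(\phi)>0$ with sum at most one, such that $\nu(\phi_{c,t,\gamma})=\nu_{c,\gamma}t^{-2}$. For $f_0\in L_2(B)$ the test statistic is

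$$T_n(f_0)=\sum_{\phi\in\mathcal D}\nu(\phi)\,\frac{\big(L_n(\phi)-\langle f_0,\phi^{(n)}\rangle\big)^2}{s_n(\phi)^2}. \tag{9}$$

## 3 Testing of simple hypotheses

Consider $H_0:f_1=f_0$. Under $H_0$ each ratio in (9) has mean at most one, whatever the background. By Markov's inequality, the test which rejects if

$$T_n(f_0)>1/\alpha \tag{10}$$

has level $\alpha$ for every $n$.

Let $h_n\in L_2(B)$. A sequence of tests *detects* $h_n$ if its power at $f_0+h_n+u$ tends to one uniformly in $\|u\|\le M$. We call $h_n$ *invisible* if, for every sequence of level-$\alpha$ tests and every fixed background with $\|u\|<M$, the power at $f_0+h_n+u$ is at most $\alpha+o(1)$. This includes the background $u=0$, and tests that are designed for $h_n$.

**Theorem 1.** *Suppose that assumptions **A** and **B** hold, and let $v\in L_2(B)$, $v\ne0$.*

*(a) If (4) holds, the test (10) detects $\rho_nv$ whenever $\sqrt N\rho_n\to\infty$.*

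*(b) If (4) fails, there is a sequence $\rho_n$ with $\sqrt N\rho_n\to\infty$ such that $\rho_n'v$ is invisible for all $\rho'_n=O(\rho_n)$.*

*In both cases $\rho_nv$ is invisible if $\sqrt N\rho_n\to0$.*

The loss in (b) is due to the background alone. For $M=0$ the proof of (a) applies without (4), with the probes $\phi_{\infty,1,\gamma}$.

The next result measures the loss. Its exponent depends on the departure only through

$$r(v)=\sup\{r\ge0\mid v=0\text{ a.e. on }\{|x|<r\}\},$$

the radius up to which the model is correct.

**Theorem 2.** *Suppose that assumptions **A**, **B** and **C** hold. Let $0\le r<R$ and $\delta>0$, and let $V\subset L_2(B)$ be a compact set with $r(v)=r$ for all $v\in V$.*

*(a) If $0<b\le\infty$ and $\rho_n\ge\exp\{-(G_b(r)-\delta)\lambda_n\}$, the test (10) detects $\rho_nv$, uniformly in $v\in V$. If $b=0$, the same holds for $\rho_n\ge N^{-1/2+\delta}$.*

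*(b) If $0<b\le\infty$, every sequence $h_n\in L_2(B)$ that vanishes on $\{|x|<r\}$ and satisfies $\|h_n\|=O(\exp\{-(G_b(r)+\delta)\lambda_n\})$ is invisible.*

The set $V$ may be a single function, or an infinite-dimensional class such as the members of a Hölder ball with $v(0)=1$. The test uses neither $V$ nor $r$. For $0<b<\infty$ we have $\lambda_n\sim(\log N)/(2b)$, so the boundary is

$$N^{-\kappa/2+o(1)},\qquad \kappa=\frac{G_b(r)}b=\frac2\pi\arccos\frac{\cosh(\pi r/2b)}{\cosh(\pi R/2b)}.$$

This $\kappa$ is the harmonic measure, at the point $r$, of the two edges of the strip $|\operatorname{Im}\zeta|<b$ slit along $\mathbb R\setminus(-R,R)$. For $\Omega(t)=t^q$ with $q>1$, the logarithm of the boundary is asymptotic to $-\sqrt{R^2-r^2}\,(\tfrac12\log N)^{1/q}$.

Theorem 2 determines exponents only. For the Gaussian kernel we can locate the boundary exactly. Let $P_f$ be the law of the data, and define the minimax sum of errors

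$$\mathcal R_n(\rho)=\inf_A\Big\{\sup_{\|u\|\le M}P_{f_0+u}(A)+\sup_{\|u\|\le M,\ v\in V,\ |\rho'|\ge\rho}P_{f_0+\rho'v+u}(A^c)\Big\},$$

where the infimum runs over all rejection regions.

**Theorem 3.** *Let $\mathcal F\psi(\omega)=e^{-\tau^2|\omega|^2/2}$, and let $a_n=O(N^{-\epsilon})$ for some $\epsilon>0$. Let $V$ be a nonempty bounded subset of $L_2(B)$ whose members satisfy $v(0)=1$ and are equicontinuous at the origin. Put*

$$\rho_n^*=2M\sqrt{\pi S_d}\,\Big(\frac{\lambda_n}\pi\Big)^{d/2}e^{-R\lambda_n},\qquad\lambda_n=\frac{\sqrt{\log N}}\tau. \tag{11}$$

*Then, for every $\delta\in(0,1)$,*

$$\mathcal R_n\big((1+\delta)\rho_n^*\big)\to0\qquad\text{and}\qquad\mathcal R_n\big((1-\delta)\rho_n^*\big)\to1.$$

The first limit is attained by a single statistic $L_n(\phi)$, with a probe that depends on $n$ and $\delta$ but not on $V$. The boundary does not involve $\sigma$, because the background dominates the noise. The same construction gives an exact result for estimation.

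**Corollary 1.** *Under the assumptions of Theorem 3, let $f_1=\vartheta v$ with a known $v\in V$ and an unknown $\vartheta\in\mathbb R$. Then*

$$\inf_{\hat\vartheta}\ \sup_{\vartheta\in\mathbb R,\ \|u\|\le M}E(\hat\vartheta-\vartheta)^2\sim(\rho_n^*/2)^2.$$

## 4 Testing of composite hypotheses

We reject the hypothesis (3) if

$$\inf_{\vartheta\in\Theta}T_n(f_\vartheta)>1/\alpha. \tag{12}$$

This test also has level $\alpha$ for every $n$. We study its power at $f_1=f_{\vartheta_0}+\rho_nv$.

**Assumption D:** The set $\Theta\subset\mathbb R^J$ is compact. The map $\vartheta\mapsto f_\vartheta\in L_2(B)$ is continuous and injective, and it is Fréchet differentiable at an interior point $\vartheta_0$, with partial derivatives $\dot f_1,\dots,\dot f_J$. The functions $v,\dot f_1,\dots,\dot f_J$ are linearly independent on every ball centred at the origin.

If these functions are real-analytic on $B$, the last condition is the same as linear independence on $B$.

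**Theorem 4.** *Suppose that assumptions **A**, **B**, **C** and **D** hold. Let $\rho_n\to0$ satisfy the conditions of Theorem 1(a), or those of Theorem 2(a) with $r=0$.*

*(a) The test (12) detects the departure $\rho_nv$ from $f_{\vartheta_0}$.*

*(b) If $f_1=f_{\vartheta_0}$ and $\hat\vartheta$ minimises $T_n(f_\vartheta)$, then $P(|\hat\vartheta-\vartheta_0|\ge\rho_n)\to0$, uniformly in $\|u\|\le M$.*

A level-$\alpha$ test of (3) is also a level-$\alpha$ test of $f_1=f_{\vartheta_0}$. The lower bounds of Section 3 therefore show that the exponents in (a) are optimal. Applied to $h_n=f_{\vartheta_n}-f_{\vartheta_0}$, they show the same for (b) in the local minimax sense.

## 5 Numerical values and extensions

Table 1 lists the exponent $\kappa$ for the Cauchy kernel of scale $b$. If $R=b/4$, the best rate is about $N^{-0.12}$, even for a departure that is present at the centre. If $R=2b$, little is lost.

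Table 1: *The exponent $\kappa$ in the detection boundary $N^{-\kappa/2+o(1)}$.*

| $R/b$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $r(v)=0$ | 0.244 | 0.455 | 0.739 | 0.945 |
| $r(v)=R/2$ | 0.211 | 0.395 | 0.646 | 0.861 |

The following extensions use the constructions of Section 6.3.

**Smooth signals.** The lower bounds are not caused by rough backgrounds or by a jump at the boundary of $B$. Let $v$ be a polynomial, and let $\eta$ be a smooth probability density supported in $\{|x|<\epsilon\}$. Then $v=\eta*\tilde v$ for a polynomial $\tilde v$. Let $\rho_n=\exp\{-(G_b(0)+\delta)\lambda_n\}$ and take $\epsilon$ small. The proof of Theorem 2(b), for the radius $R+\epsilon$, gives functions $F_n$ that equal $\rho_n\tilde v$ on the larger ball and satisfy $\|F_n\|+\sqrt N\|KF_n\|\to0$. The perturbation $\eta*F_n$ equals $\rho_nv$ on $B$ and tends to zero in every Sobolev norm on $\mathbb R^d$. By Lemma 6.2(b) it cannot be seen in the data.

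**Other regions.** Theorem 2 with $r=0$ remains true if $B$ is replaced by a bounded open set $E$ with $B\subset E\subset\{|x\cdot e|<R\}$ for a unit vector $e$. For (a), the part of $v$ on $E\setminus B$ contributes only $O(1)$ in Lemma 6.5. For (b), work on the lines parallel to $e$: use the two-constants argument if $b<\infty$, and integrate the square of the one-dimensional bound (20) over these lines if $b=\infty$. Thus, for a centrally symmetric convex region, this exponent depends only on the inradius.

**Band-limited kernels.** If $\mathcal F\psi$ has compact support, as for the Airy pattern, then (20) and (21) apply with a fixed $\lambda$. Every $h\in L_2(B)$ then has a background $u$ with $K(h+u)=0$ and $\|u\|\le C\|h\|$. Hence every sequence $h_n\to0$ is invisible.

## 6 Proofs

### 6.1 Two preliminary lemmas

**Lemma 6.1.** *Under assumptions **A** and **B**, every $f\in L_2(\mathbb R^d)$ and every probe $\phi$ satisfy*

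$$\sum_j|Kf(x_j)|^2\le2N\|Kf\|^2+CN^{1-2\beta/d}\|f\|^2, \tag{13}$$

$$\sqrt{\operatorname{Var}L_n(\phi)}+\|\phi^{(n)}-\phi\|\le CN^{-1/2}\|\phi\|_\psi. \tag{14}$$

*In particular, $s_n(\phi)\le M\|\phi\|_{B^c}+CN^{-1/2}\|\phi\|_\psi$.*

*Proof:* Let $\Delta=1/(na_n)$ and $\Pi=[-\pi/\Delta,\pi/\Delta]^d$. Put $[g,h]=N^{-1}\sum_{j\in\mathbb Z^d}g(j\Delta)h(j\Delta)$. By Parseval's identity, $[g,g]$ is $(2\pi)^{-d}$ times the squared $L_2(\Pi)$-norm of the periodisation of $\mathcal Fg$. In particular, $[g,h]=\langle g,h\rangle$ if both spectra lie in $\Pi$.

Split $Kf=g_1+g_2$, where $\mathcal Fg_1=I_\Pi\,\mathcal F(Kf)$. The Cauchy–Schwarz inequality gives

$$[g_2,g_2]\le\|f\|^2\sup_{\omega\in\Pi}\sum_{l\ne0}|\mathcal F\psi(\omega+2\pi l/\Delta)|^2\le C\Delta^{2\beta}\|f\|^2.$$

This proves (13).

For $|\gamma|\le k$ the function $x^\gamma w$ has its spectrum in $\Pi$. Leibniz' rule and assumption **B** give $[x^\gamma w,x^\gamma w]^{1/2}=\|x^\gamma w\|\le C\|\phi\|_\psi$. The case $\gamma=0$ bounds the variance.

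Lattice points outside the design have a coordinate larger than $1/a_n$ in modulus. Hence

$$\big|\langle f,\phi^{(n)}\rangle-[w,Kf]\big|\le Ca_n^k\|\phi\|_\psi\|f\|.$$

Next, $[w,Kf]=\langle w,Kf\rangle+[w,g_2]$, and $|[w,g_2]|\le C\Delta^\beta\|\phi\|_\psi\|f\|$. Finally, $\langle w,Kf\rangle-\langle\phi,f\rangle$ involves only frequencies $|\omega|>1/\Delta$, so its modulus is at most $C\Delta^d\|\phi\|_\psi\|f\|$. The factors $a_n^k$, $\Delta^\beta$ and $\Delta^d$ are all $O(N^{-1/2})$. Since $f$ is arbitrary, (14) follows. $\square$

For $h\in L_2(B)$ define

$$\|h\|_n^2=\sum_{\phi\in\mathcal D}\nu(\phi)\frac{\langle h,\phi^{(n)}\rangle^2}{s_n(\phi)^2},\qquad\Lambda_n(h)^2=\inf_{u\in L_2(B^c)}\big\{\|u\|^2+N\|K(h+u)\|^2\big\}.$$

Both $\|\cdot\|_n$ and $\Lambda_n$ are seminorms. By the Cauchy–Schwarz inequality, $\|h\|_n^2\le\sigma^{-2}\sum_j|Kh(x_j)|^2$. In particular, $T_n(f_0)$ is continuous in $f_0$.

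**Lemma 6.2.** *(a) If $\|h_n\|_n\to\infty$, the test (10) detects $h_n$.*

*(b) If $F_n$ is bounded in $L_2(\mathbb R^d)$ and $\sqrt N\|KF_n\|\to0$, the total variation distance between $P_f$ and $P_{f+F_n}$ tends to zero, uniformly in $f$. Consequently, a bounded sequence $h_n$ with $\Lambda_n(h_n)\to0$ is invisible.*

*Proof:* If the true function is $f_1+u$, then $ET_n(f_1)\le1$, and Minkowski's inequality gives

$$\sqrt{T_n(f_0)}\ge\|f_1-f_0\|_n-\sqrt{T_n(f_1)}. \tag{15}$$

This proves (a).

The Kullback–Leibler divergence in (b) is $\sum_j|KF_n(x_j)|^2/(2\sigma^2)$, which tends to zero by (13). If $\Lambda_n(h_n)\to0$, take $F_n=h_n+u_n$ with $\|u_n\|+\sqrt N\|KF_n\|\to0$. Then $f_0+h_n+u$ is asymptotically indistinguishable from $f_0+u-u_n$. For $\|u\|<M$ the latter function eventually belongs to $H_0$. $\square$

### 6.2 Proof of Theorem 1

The first lemma is a version of Ingham's construction.

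**Lemma 6.3.** *If (4) holds, there is a countable family of probes supported in $B$ whose span is dense in $L_2(B)$.*

*Proof:* Let $W(t)=\Omega(\sqrt d\,t)+(p+2d)\log(1+\sqrt d\,t)$. By (4), $\sum_l2^{-l}\lceil W(2^{l+1})\rceil<\infty$. For each $l\ge l_0$ take $\lceil W(2^{l+1})\rceil$ uniform densities on $[-3\cdot2^{-l},3\cdot2^{-l}]$, and convolve all of them. The support of the result shrinks to the origin as $l_0\to\infty$. If $2^l\le|t|<2^{l+1}$, each factor of level $l$ has a Fourier transform of modulus at most $1/3$ at $t$. So the Fourier transform of the convolution is $O(e^{-W(|t|)})$.

Take the $d$-fold tensor product, and let $\phi$ be its $(k+1)$-fold convolution power. Then $|\partial^\gamma\mathcal F\phi(\omega)|\le Ce^{-W(|\omega|/\sqrt d)}$ for $|\gamma|\le k$. Hence $\phi$ and its translates are probes. As $l_0\to\infty$ these densities form an approximate identity. A function in $L_2(B)$ that is orthogonal to all their rational translates supported in $B$ therefore vanishes. $\square$

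For (a), let $v_n\to v\ne0$ in $L_2(B)$. Choose $\phi$ from Lemma 6.3 with $\langle v,\phi\rangle\ne0$. By Lemma 6.1, $s_n(\phi)=O(N^{-1/2})$ and $\langle v_n,\phi^{(n)}\rangle\to\langle v,\phi\rangle$. Thus

$$\liminf N^{-1/2}\|v_n\|_n>0, \tag{16}$$

and Lemma 6.2(a) applies.

For (b) we show that $\{Ku\mid u\in L_2(B^c)\}$ is dense in $L_2(\mathbb R^d)$ if (4) fails. Suppose that $w\ne0$ is orthogonal to this space. Then $\phi=K^*w\ne0$ is supported in $\bar B$, and $e^{\Omega(|\omega|)}\mathcal F\phi\in L_2$. By polar coordinates, there is a unit vector $e$ for which $F(t)=\mathcal F\phi(te)$ is not identically zero and $\int_1^\infty|F|^2e^{2\Omega}dt<\infty$.

A nonzero entire function of exponential type that is bounded on $\mathbb R$ satisfies $\int|\log|F(t)||\,(1+t^2)^{-1}dt<\infty$ (Koosis (1988), Chapter III). Since $\Omega\le|F|e^\Omega-\log|F|$, this implies (4), a contradiction.

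Density gives $\limsup\Lambda_n(v)^2/N\le\inf_u\|K(v+u)\|^2=0$. We can therefore choose $\rho_n\to0$ with $\sqrt N\rho_n\to\infty$ and $\rho_n\Lambda_n(v)\to0$, and apply Lemma 6.2(b). The last assertion of the theorem follows from $\Lambda_n(v)\le\sqrt N\|Kv\|$. $\square$

### 6.3 Proof of Theorem 2

For $z=x+iy\in\mathbb C^d$ put $z\cdot z=\sum z_l^2$. Since $|z\cdot z|\le|x|^2+|y|^2$ and $\operatorname{Re}(z\cdot z)=|x|^2-|y|^2$, either choice of the square roots satisfies

$$|\operatorname{Im}\sqrt{z\cdot z}|\le|y|,\qquad|\operatorname{Re}\sqrt{R^2-z\cdot z}|\le\sqrt{R^2+|y|^2}. \tag{17}$$

**Lemma 6.4.** *With constants that do not depend on $t$, we have $\|\phi_{c,t,\gamma}\|_{B^c}\le C$ and*

$$\|\phi_{c,t,\gamma}\|_\psi\le Ce^{ct}\quad(b<c<\infty),\qquad\|\phi_{\infty,t,\gamma}\|_\psi\le Ce^{\Omega(t+1)+(R+1)t}.$$

*Proof:* The first bound holds because $|\cosh(tG_c)|\le1$ outside $B$.

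Let $c<\infty$. The function $\xi(z)=\cosh(\pi\sqrt{z\cdot z}/2c)/\cosh(\pi R/2c)$ is entire. By (17), its real part is positive in the tube $|y|<c$. For $\operatorname{Re}\xi>0$, the solutions of $\cos\theta=\xi$ with $|\operatorname{Re}\theta|<\pi/2$ form one pair $\pm\theta$. Hence $\cosh(2ct\theta/\pi)$ is a holomorphic function of $\xi$, bounded by $e^{ct}$.

The function $\chi$ is entire and decreases rapidly in $x$, uniformly in the tube. Shifting the contour of integration gives $|\partial^{\gamma'}\mathcal F\phi_{c,t,\gamma}(\omega)|\le Ce^{ct}e^{-c|\omega|}$ for $|\gamma'|\le k$. Since $c>b$, the second bound follows.

For $c=\infty$, the factor $\cosh(t\sqrt{R^2-z\cdot z})$ is entire and, by (17), bounded by $e^{Rt+t|y|}$. By the Paley–Wiener theorem, $\mathcal F\phi_{\infty,t,\gamma}$ vanishes for $|\omega|>t+1$. Also $\|x^{\gamma'}\phi_{\infty,t,\gamma}\|\le Ce^{Rt}$. This gives the third bound. $\square$

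The next lemma shows that oscillation of a departure cannot cancel the growth of all probes at once.

**Lemma 6.5.** *Let $v_n\to v\ne0$ in $L_2(B)$, where all $v_n$ vanish on $\{|x|<r\}$ and $r=r(v)$. Fix $c$ and $0<\delta<G_c(r)$, and let $t_n\to\infty$ be integers. Then there is a multi-index $\gamma$ such that, for large $n$,*

$$\max_{t\le t_n}|\langle v_n,\phi_{c,t,\gamma}\rangle|\ge e^{(G_c(r)-\delta)t_n}.$$

*Proof:* Choose $\eta\in(0,1)$ with $\eta G_c(r)\le\delta/3$ and $(2e/\eta)^\eta\le e^{\delta/3}$. For $r\le|x|<R$ put $y(x)=\exp\{G_c(|x|)-G_c(r)\}\in(0,1]$, and let $H(y)=(y-1+\eta)_+$.

By the definition of $r(v)$, the function $\chi vH(y)$ is nonzero. Since polynomials are dense in $L_2(B)$, there is a $\gamma$ with

$$c_0=\Big|\int x^\gamma\chi v\,H(y)\,dx\Big|>0.$$

The Bernstein polynomials

$$H_n(y)=\sum_{l\le\eta t_n}H(1-l/t_n)\binom{t_n}l y^{t_n-l}(1-y)^l$$

converge to $H$ uniformly on $[0,1]$. Therefore $|\int x^\gamma\chi v_nH_n(y)dx|\to c_0$. The polynomial $H_n$ contains only powers $y^t$ with $(1-\eta)t_n\le t\le t_n$. The moduli of its coefficients sum to at most

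$$\sum_{l\le\eta t_n}\binom{t_n}l2^l\le(2e/\eta)^{\eta t_n}\le e^{\delta t_n/3}.$$

So, for large $n$, one of these powers satisfies $|\int x^\gamma\chi v_ny^tdx|\ge\frac12c_0e^{-\delta t_n/3}$. On the support of $v_n$ we have $\cosh(tG_c(|x|))=\frac12e^{tG_c(r)}y^t+O(1)$. Consequently

$$|\langle v_n,\phi_{c,t,\gamma}\rangle|\ge\tfrac14c_0\,e^{(G_c(r)-2\delta/3)t_n}-O(1),$$

which proves the lemma. $\square$

*Proof of Theorem 2(a).* Let $v_n$ be as in Lemma 6.5, and let $\delta'>0$ be small.

If $b<\infty$, take a rational $c>b$ and $t_n=\lfloor(\log N)/(2c)\rfloor$. If $b=\infty$, take $c=\infty$ and $t_n=\lfloor(1-\delta')\lambda_n\rfloor-1$. In the second case assumption **C** gives $\Omega(t_n+1)\le(1-\delta')\Omega(\lambda_n)$ and $\lambda_n=o(\Omega(\lambda_n))$.

In both cases Lemma 6.4 shows that $N^{-1/2}\|\phi_{c,t,\gamma}\|_\psi$ is bounded uniformly in $t\le t_n$. By Lemma 6.1, $s_n(\phi)$ and $\|\phi^{(n)}-\phi\|$ are then bounded for these probes. Lemma 6.5 and the choice of the weights yield, for large $n$,

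$$\|v_n\|_n\ge C^{-1}t_n^{-1}e^{(G_c(r)-\delta')t_n}.$$

As $c\downarrow b<\infty$, the ratio $G_c(r)/c$ tends to $G_b(r)/b$ if $b>0$, and to $1$ if $b=0$. Taking $\delta'$ small, and $c$ close to $b$ when $b<\infty$, we obtain

$$\rho_n\|v_n\|_n\to\infty. \tag{18}$$

The argument applies equally along subsequences. Compactness therefore gives $\inf_{v\in V}\rho_n\|v\|_n\to\infty$, and Lemma 6.2(a) completes the proof. $\square$

*Proof of Theorem 2(b) for $b<\infty$.* Fix $0<c<b$ and an integer $m\ge1$. We first show that every $\phi=K^*w$ with $\|\phi\|_{B^c}\le1$ and $\|w\|\le\sqrt N$ satisfies

$$|\phi(x)|\le CN^{d/(4m)+G_c(|x|)/(2c)},\qquad x\in B. \tag{19}$$

By Fourier inversion, $\phi$ is holomorphic in the tube $|y|<b$ and bounded by $C\sqrt N$ for $|y|\le c$. Its derivatives of order $m$ on $\mathbb R^d$ obey the same bound.

Every point of $B^c$ lies in a closed ball of radius $\varrho=N^{-1/(2m)}$ contained in $B^c$. Compare $\phi$ on that ball with its Taylor polynomial of degree $m-1$, and use the equivalence of norms on polynomials. This gives

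$$\sup_{B^c}|\phi|\le C\big(\varrho^{-d/2}+\varrho^m\sqrt N\big)\le CN^{d/(4m)}.$$

For a unit vector $e$, consider the bounded holomorphic function $\zeta\mapsto\phi(\zeta e)$ in the strip $|\operatorname{Im}\zeta|<c$, slit along $\mathbb R\setminus(-R,R)$. With the principal arccosine in (7), $\operatorname{Re}G_c(\zeta)/c$ is bounded and harmonic in this domain. It equals $0$ on the slits and $1$ on the edges of the strip. The two-constants theorem (Ransford (1995), Section 4.3) now gives (19).

Let $u$ attain the infimum defining $\Lambda_n(h)$, and put $w=NK(h+u)$ and $\phi=K^*w$. The first-order condition is $u=-\phi$ on $B^c$. It follows that

$$\Lambda_n(h)^2=\|\phi\|_{B^c}^2+\|w\|^2/N=\langle\phi,h\rangle.$$

If $\Lambda_n(h)>0$, apply (19) to $\phi/\Lambda_n(h)$. For $h$ vanishing on $\{|x|<r\}$ we obtain

$$\Lambda_n(h)\le C\|h\|N^{d/(4m)+G_c(r)/(2c)}.$$

Since $\sqrt N=e^{(b+o(1))\lambda_n}$, a large $m$ and a $c$ close to $b$ give $\Lambda_n(h_n)\to0$. Lemma 6.2(b) applies. $\square$

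For $b=\infty$ we need a pointwise inequality, which will also supply the constant in Theorem 3. Write $G(x)=\sqrt{R^2-|x|^2}$ and

$$\Gamma=\sqrt{\pi S_d(2R)^d}.$$

Let $\mathcal S_\lambda$ be the space of real functions $\phi$ with $\mathcal F\phi\in C_c^\infty(\{|\omega|<\lambda\})$.

**Lemma 6.6.** *For $\phi\in\mathcal S_\lambda$ and $x\in B$,*

$$|\phi(x)|\le A(x,\lambda)\,e^{\lambda G(x)}\|\phi\|_{B^c}.$$

*Here $A(x,\lambda)$ is bounded for $x$ in compact subsets of $B$, uniformly in $\lambda$, and $A(x,\lambda)\to1/\Gamma$ as $(x,\lambda)\to(0,\infty)$.*

*Proof:* For a unit vector $e$ put $s=x\cdot e$, $x'=x-se$ and $\ell=\sqrt{R^2-|x'|^2}$. The line $t\mapsto x'+te$ meets $B$ for $|t|<\ell$. The function $\Phi(\zeta)=\phi(x'+\zeta e)$ is entire, and $|\Phi(\zeta)|\le C_m(1+|\zeta|)^{-m}e^{\lambda|\operatorname{Im}\zeta|}$ for every $m$.

On the plane slit along $\mathbb R\setminus(-\ell,\ell)$ define, with principal branches,

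$$g(\zeta)=\sqrt{\ell^2-\zeta^2},\qquad D(\zeta)=(\ell+g(\zeta))^{d/2}g(\zeta)^{-1/2}.$$

Then $\operatorname{Re}g\ge|\operatorname{Im}\zeta|$. Moreover, $g(s)=G(x)$ for every direction $e$.

The product $\Phi e^{-\lambda g}D$ decreases rapidly at infinity and is $O(|\zeta\mp\ell|^{-1/4})$ near $\pm\ell$. Its boundary values on the two sides of the slits are complex conjugates. Cauchy's formula gives

$$\phi(x)e^{-\lambda G(x)}D(s)=\frac1\pi\int_{|t|>\ell}\frac{\Phi(t)\operatorname{Im}(e^{-\lambda g}D)(t+i0)}{t-s}\,dt.$$

By the Cauchy–Schwarz inequality,

$$\phi(x)^2e^{-2\lambda G(x)}\le\frac{Z}{\pi^2D(s)^2}\int_{|t|>\ell}\Phi(t)^2|t-s|^{d-1}dt,\qquad Z=\int_{|t|>\ell}\frac{\big(\operatorname{Im}(e^{-\lambda g}D)\big)^2}{|t-s|^{d+1}}dt.$$

In polar coordinates centred at $x$, the average over $e$ of the integral of $\Phi^2|t-s|^{d-1}$ equals $(2/S_d)\|\phi\|_{B^c}^2$. We may therefore take

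$$A(x,\lambda)^2=\frac2{S_d}\sup_e\frac Z{\pi^2D(s)^2}.$$

On the slits, $g=\pm iy$ with $y=\sqrt{t^2-\ell^2}$, and $|D|^2=|t|^d/y$. Since $\ell-|s|\ge R-|x|$, the bound on compact sets follows.

For the limit, use $(\operatorname{Im}\xi)^2=\frac12|\xi|^2-\frac12\operatorname{Re}\xi^2$ in $Z$, and substitute $y$ for $t$ on each slit. The second term becomes a Fourier integral at frequency $\pm2\lambda$. Its amplitude has modulus $|t|^{d-1}|t-s|^{-d-1}$ and depends continuously in $L_1(dy)$ on $(\ell,s)$. As $x\to0$, we have $(\ell,s)\to(R,0)$ uniformly in $e$. The Riemann–Lebesgue lemma then gives

$$Z\to\frac12\int_{|t|>R}\frac{dt}{|t|\sqrt{t^2-R^2}}=\frac\pi{2R},\qquad D(s)^2\to\frac{(2R)^d}R.$$

Hence $A(x,\lambda)^2\to\Gamma^{-2}$. $\square$

*Proof of Theorem 2(b) for $b=\infty$.* Apply Lemma 6.6 to a ball of radius $R'>R$. This gives

$$|\phi(x)|\le C_{R'}\,e^{\lambda\sqrt{R'^2-|x|^2}}\,\|\phi\|_{B^c},\qquad x\in B,\ \phi\in\mathcal S_\lambda. \tag{20}$$

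Suppose that $h\in L_2(B)$ satisfies $|\langle h,\phi\rangle|\le L\|\phi\|_{B^c}$ for all $\phi\in\mathcal S_\lambda$. By the Hahn–Banach and Riesz theorems, there is a $u\in L_2(B^c)$ of norm at most $L$ such that $h+u$ is orthogonal to $\mathcal S_\lambda$. That is,

$$\|u\|\le L,\qquad\mathcal F(h+u)=0\ \text{ on }\{|\omega|<\lambda\}. \tag{21}$$

Assumption **A** then implies

$$\sqrt N\|K(h+u)\|\le Ce^{\Omega(\lambda_n)-\Omega(\lambda)}\|h+u\|. \tag{22}$$

Take $h=h_n$ and $\lambda=\lambda_n$. By (20) we may use $L=C\|h_n\|\exp\{\lambda_n\sqrt{R'^2-r^2}\}$, which tends to zero if $R'$ is close to $R$. Thus $\Lambda_n(h_n)\to0$, and Lemma 6.2(b) applies. $\square$

### 6.4 Proof of Theorem 3 and Corollary 1

Assumptions **A** and **B** hold with $\Omega(t)=\tau^2t^2/2$ and a sufficiently large $k$. Since $G(x)=R-|x|^2/(2R)+O(|x|^4)$, Laplace's method gives

$$\int_Be^{\lambda G(x)}dx\sim I(\lambda):=(2\pi R/\lambda)^{d/2}e^{R\lambda}.$$

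With this notation, $\rho_n^*=2M\Gamma/I(\lambda_n)$.

*Lower bound.* Fix $v\in V$, and split $\langle v,\phi\rangle$ at $|x|=r_0$. Apply Lemma 6.6 to the inner part. Apply (20), with $R'^2-r_0^2<R^2$, to the outer part. Letting first $\lambda\to\infty$ and then $r_0\to0$, we find that

$$|\langle v,\phi\rangle|\le(1+o(1))\,\Gamma^{-1}I(\lambda)\|\phi\|_{B^c}\qquad\text{uniformly in }\phi\in\mathcal S_\lambda.$$

Take $\lambda=\lambda_n+\lambda_n^{-1/2}$. Then $I(\lambda)\sim I(\lambda_n)$ and $\Omega(\lambda)-\Omega(\lambda_n)\to\infty$. Let $h_n=(1-\delta)\rho_n^*v$. For large $n$, (21) and (22) provide $u_n$ with $\|u_n\|\le2M$ and $\sqrt N\|K(h_n+u_n)\|\to0$. By Lemma 6.2(b), the functions

$$f_0-\tfrac12u_n\qquad\text{and}\qquad f_0+h_n+\tfrac12u_n \tag{23}$$

generate laws whose total variation distance tends to zero. The first belongs to the hypothesis and the second to the alternative. Hence $\mathcal R_n((1-\delta)\rho_n^*)\to1$.

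*Construction of the probe.* Let $q$ be real, smooth and supported in $[s_0,s_1]\subset(0,\infty)$. Put $Q(\zeta)=\int q(s)e^{-s\zeta}ds$, and assume that $Q(R)=1$. For $\lambda>s_1$ define

$$\phi_\lambda=2\int q(s)\cosh\big((\lambda-s)G\big)ds=e^{\lambda G}Q(G)+e^{-\lambda G}Q(-G).$$

By Laplace's method, $\langle v,\phi_\lambda\rangle\sim I(\lambda)$ uniformly in $v\in V$. Outside $B$ we have $\phi_\lambda=2\operatorname{Re}(e^{i\lambda y}Q(iy))$ with $y=\sqrt{|x|^2-R^2}$. The Riemann–Lebesgue lemma gives

$$\|\phi_\lambda\|_{B^c}^2\to\mathcal E(Q):=S_d\int_{\mathbb R}|Q(iy)|^2\,|y|\,(y^2+R^2)^{d/2-1}dy.$$

The function $Q_*(\zeta)=\sqrt{R(2R)^d}\,\zeta^{-1/2}(\zeta+R)^{-d/2}$ satisfies $Q_*(R)=1$ and $\mathcal E(Q_*)=\Gamma^2$. To approximate it, put $Q_\eta(\zeta)=Q_*(\zeta+\eta)(1+\eta\zeta)^{-d}$. Then $\mathcal E(Q_\eta)\le\Gamma^2$, and $Q_\eta(R)\to1$ as $\eta\downarrow0$.

Up to a constant factor, $Q_\eta$ is the Laplace transform of a convolution of gamma densities. This convolution lies in the Sobolev space $H^d(\mathbb R)$ and is supported in $[0,\infty)$. It is therefore an $H^d$-limit of functions in $C_c^\infty((0,\infty))$. Both $\mathcal E(Q)$ and $Q(R)$ are continuous under this convergence. After normalising, we can fix $q$ as above with

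$$\mathcal E(Q)^{1/2}\le(1+\delta/4)\Gamma.$$

*The noise is negligible.* The function $\phi_\lambda$ is entire. For $z=x+iy$ let $G$ be a root of $R^2-z\cdot z$ with $\operatorname{Re}G\ge0$. Integration by parts and (17) give, for every $m$,

$$|\phi_\lambda(z)|\le C_m(1+|G|)^{-m}e^{(\lambda-s_0)\sqrt{R^2+|y|^2}},\qquad|G|^2\ge|x|^2-|y|^2-R^2.$$

Shifting the contour by a vector of length $\mu$, we get for $|\gamma|\le k$

$$|\partial^\gamma\mathcal F\phi_\lambda(\omega)|\le C(1+\mu)^{d+k}\exp\big\{(\lambda-s_0)\sqrt{R^2+\mu^2}-\mu|\omega|\big\}.$$

Letting $\mu\to\infty$ shows that $\mathcal F\phi_\lambda$ vanishes for $|\omega|>\lambda$. For $|\omega|\le\lambda$ choose $\mu=\tau^2\lambda/2$. Then $\sqrt{R^2+\mu^2}\le\mu+R^2/(2\mu)$ and $\mu(\lambda-|\omega|)\le\Omega(\lambda)-\Omega(|\omega|)$. It follows that

$$\|\phi_\lambda\|_\psi\le C\lambda^C\exp\{\Omega(\lambda)-s_0\tau^2\lambda/2\}.$$

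In particular, $\|\phi_{\lambda_n}\|_\psi=o(\sqrt N)$.

*Upper bound.* Put $\phi=\phi_{\lambda_n}$. By Lemma 6.1, $\operatorname{Var}L_n(\phi)\to0$ and $\|\phi^{(n)}-\phi\|\to0$. Reject if

$$|L_n(\phi)-\langle f_0,\phi^{(n)}\rangle|>(1+\delta/2)M\Gamma.$$

The background changes the mean of this statistic by at most $(1+\delta/4)M\Gamma+o(1)$. A departure $\rho'v$ with $|\rho'|\ge(1+\delta)\rho_n^*$ changes it by at least $2(1+\delta)M\Gamma-o(1)$. By Chebyshev's inequality, both error probabilities tend to zero uniformly. This proves Theorem 3.

For Corollary 1, use the estimator $L_n(\phi)/\langle v,\phi^{(n)}\rangle$. Its root mean squared error is at most $(1+\delta/4+o(1))\rho_n^*/2$, uniformly in $\vartheta$ and $u$. Conversely, the pair (23) with $f_0=0$ has parameters at distance $(1-\delta)\rho_n^*$. Under one of the two laws, any estimator has mean squared error at least $(1-o(1))(1-\delta)^2(\rho_n^*/2)^2$. Since $\delta$ is arbitrary, the corollary follows. $\square$

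### 6.5 Proof of Theorem 4

By (15), part (a) follows if $\inf_\vartheta\|f_{\vartheta_0}+\rho_nv-f_\vartheta\|_n\to\infty$. Suppose not. Then, along a subsequence, $\vartheta_n\to\vartheta_*$ and $\|h_n\|_n$ is bounded, where $h_n=f_{\vartheta_0}+\rho_nv-f_{\vartheta_n}$.

Assume first that $\vartheta_*\ne\vartheta_0$. Then $h_n\to h\ne0$ in $L_2(B)$. For fixed $t$ and $\gamma$, Lemmas 6.1 and 6.4 give

$$\liminf\|h_n\|_n\ge C_\gamma^{-1}t^{-1}|\langle h,\phi_{\infty,t,\gamma}\rangle|.$$

By Lemma 6.5, applied to the constant sequence $h$, the right-hand side is unbounded in $t$ for some $\gamma$. This is a contradiction.

Assume now that $\vartheta_*=\vartheta_0$, and put $v_n=h_n/(\rho_n+|\vartheta_n-\vartheta_0|)$. By differentiability, a further subsequence of $v_n$ converges in $L_2(B)$ to a nontrivial linear combination $\tilde v$ of $v,\dot f_1,\dots,\dot f_J$. Assumption **D** gives $r(\tilde v)=0$. Then (16) or (18) shows that $\|h_n\|_n\ge\rho_n\|v_n\|_n\to\infty$, again a contradiction. This proves (a).

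The same argument, with $h_n=f_{\vartheta_0}-f_{\vartheta_n}$ and $v_n=h_n/|\vartheta_n-\vartheta_0|$, shows that

$$\inf_{|\vartheta-\vartheta_0|\ge\rho_n}\|f_\vartheta-f_{\vartheta_0}\|_n\to\infty.$$

On the other hand, (15) gives $\|f_{\hat\vartheta}-f_{\vartheta_0}\|_n\le2\sqrt{T_n(f_{\vartheta_0})}$, and $ET_n(f_{\vartheta_0})\le1$ for every admissible background. Part (b) follows from Markov's inequality. $\square$
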